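# Unit Selection with Many Treatments: Tight Closed-Form Bounds for Acyclic Comparisons of a Binary Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit selection asks which subpopulation to target when the payoff from an individual depends on how that individual would respond to different treatments. Li and Pearl gave tight bounds on the expected payoff, called the benefit function, for two treatments and a binary outcome. We extend their theorem to any number $m$ of treatments. Suppose the outcome is binary and the benefit function sums arbitrary Li–Pearl payoffs over a set of treatment pairs that contains no cycle. We derive tight closed-form bounds from experimental and observational data, computable with $O(m^2)$ operations. They can be strictly narrower than the sum of the tight bounds for the separate pairs, and they can collapse to a point when no single pair is identified. For any finite outcome, we characterize the counterfactual distributions on a forest, or on a junction tree, that are compatible with both kinds of data. On unrestricted comparison graphs, computing the tight bounds is NP-hard for every fixed rational benefit vector that violates gain equality.

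## 1 Introduction

A retailer seldom has only one incentive to offer, and a physician seldom has only one dose to prescribe. The retailer compares a coupon and free shipping with no offer at all. The physician compares each dose with the one below it. In each comparison, some individuals are helped, some are harmed, and the rest are unaffected. The value of targeting a group depends on all of these fractions, which data alone usually do not identify.

Li and Pearl [2019] formulated this problem for a single comparison. Building on Tian and Pearl [2000], they bounded the benefit function in closed form, and showed that it is identified under monotonicity or gain equality. They later used causal diagrams to narrow the bounds [Li and Pearl, 2022]. For nonbinary treatments and outcomes, Li and Pearl [2024] gave an exponential-time algorithm that returns valid bounds, and they left its tightness open.

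Several tight results are now available. Shu et al. [2025] found closed-form bounds on a single multi-valued probability of causation, and Shu and Li [2026] proved them tight. A benefit function, however, is a weighted sum of such probabilities, whose extremes need not occur in the same model. Sakaguchi [2025] and Kawakami and Tian [2026] give formulas for classes of functions of two potential outcomes. Tight bounds can also be computed numerically, by linear programming over response types [Balke and Pearl, 1994; Hashimoto et al., 2026] or, for experimental data, by multi-marginal optimal transport [Gao et al., 2024]. Such programs can be solved in polynomial time when the objective has a tree structure [Altschuler and Boix-Adserà, 2023]. They do not supply a formula, nor an explicit list of the restrictions that observational data impose.

The obstacle appears with the third treatment. With two treatments, those who declined one took the other, so the data determine the distribution of each potential outcome within each group. With more treatments, the data give the distribution of an unobserved potential outcome only for a pool of several groups. Different comparisons may then require conflicting divisions of the same pool.

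We resolve this conflict by rooting the tree of comparisons at the treatment that each individual naturally takes. Our main result, Theorem 1, gives tight closed-form bounds for a binary outcome, any number of treatments, any acyclic set of comparisons, and arbitrary payoffs on each comparison. We then add monotonicity assumptions, describe the compatible distributions for finite outcomes, and show what fails in the presence of cycles. To our knowledge, the formula and the descriptions are new. The classical ideas behind them are credited where they are used.

## 2 Preliminaries

The treatment $X$ takes values $x_1,\dots,x_m$, where $m\ge2$, and the outcome $Y$ takes values in a finite set $\mathcal Y$. Put $V=\{1,\dots,m\}$. We write $Y_i$ for the counterfactual $Y_{x_i}$, so $Y=Y_i$ whenever $X=x_i$. If $\mathcal Y=\{y,y'\}$, then $y_{x_i}$ and $y'_{x_i}$ denote the events $Y_i=y$ and $Y_i=y'$. We write $c^+=\max\{c,0\}$ and $c^-=\max\{-c,0\}$.

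Fix characteristics $z$ that are not affected by $X$. Every probability below is conditional on $z$, which we omit from the notation.

The experimental data are the probabilities $P(Y_i=a)$, and the observational data are the probabilities $P(x_i,a)=P(X=x_i,Y=a)$. Both are known exactly and refer to the same population. Together they determine the *residuals*

$$r_i(a)=P(Y_i=a)-P(x_i,a)=P(Y_i=a,\ X\ne x_i).$$

For $A\subseteq\mathcal Y$, let $r_i(A)=\sum_{a\in A}r_i(a)$.

Any joint distribution of $(X,Y_1,\dots,Y_m)$ arises from a structural causal model, with this vector as its exogenous variable. We therefore call such a distribution a *model*, and call it *compatible* if it reproduces the data.

We assume that all residuals are nonnegative. This is necessary for a compatible model to exist. It is also sufficient: draw $(X,Y)$ from the observational distribution, and draw each unobserved $Y_i$ independently from the normalized $r_i$.

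A bound is *tight* if a compatible model attains it. Compatible models form a polytope, so a linear objective takes every value between its tight bounds.

## 3 Counterfactual Formulation

Let $Y$ be binary. A *comparison graph* $G=(V,E)$ lists the pairs of treatments that matter to the decision maker. An edge $e=(i,k)$ compares $x_i$ with the baseline $x_k$ and has its own benefit vector $(\beta_e,\gamma_e,\theta_e,\delta_e)$. The benefit function is $f=\sum_{e\in E}f_e$, where

$$f_e=\beta_eP(y_{x_i},y'_{x_k})+\gamma_eP(y_{x_i},y_{x_k})+\theta_eP(y'_{x_i},y'_{x_k})+\delta_eP(y'_{x_i},y_{x_k}).$$

Directions are ignored when we speak of cycles or adjacency. Several offers compared with one control form a star, and consecutive doses form a path. The difference between the benefits of two offers over a common control is itself a benefit function on a star.

Following Li and Pearl [2019], write $\mathrm{PNS}_e=P(y_{x_i},y'_{x_k})$. Then $f_e=W_e+\sigma_e\mathrm{PNS}_e$, where

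$$\sigma_e=\beta_e-\gamma_e-\theta_e+\delta_e,\qquad W_e=(\gamma_e-\delta_e)P(y_{x_i})+\delta_eP(y_{x_k})+\theta_eP(y'_{x_k}).$$

Gain equality means $\sigma_e=0$. By the Fréchet inequalities,

$$\max\{0,\ P(y_{x_i})-P(y_{x_k})\}\le\mathrm{PNS}_e\le\min\{P(y_{x_i}),\ P(y'_{x_k})\}.$$

Let $L_e$ and $U_e$ be the smallest and largest values of $f_e$ on this interval, and put $L_0=\sum_eL_e$ and $U_0=\sum_eU_e$. On a forest, pairwise distributions with matching margins can be glued into a joint distribution [Vorob'ev, 1962]. So $[L_0,U_0]$ is the tight interval from experimental data alone.

## 4 Main Results

All proofs are in the appendix.

### 4.1 Bounds on the Benefit Function

A *labeling* $\mathbf a=(a_1,\dots,a_m)$ assigns $y$ or $y'$ to each treatment. The labeling $\bar{\mathbf a}$ reverses every label. For an edge $e=(i,k)$ and a set $F\subseteq E$, define

$$\kappa_e(\mathbf a)=\min\{P(Y_i=a_i),\ P(Y_k=a_k)\},$$

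$$D_{\mathbf a}(F)=\max_{S\subseteq V}\Big\{\sum_{e\in F[S]}\kappa_e(\mathbf a)-\sum_{i\in S}r_i(a_i)\Big\},\tag{1}$$

where $F[S]$ consists of the edges of $F$ with both ends in $S$. The quantity $D_{\mathbf a}(F)$ is nonnegative and nondecreasing in $F$.

List the edges as $e_1,\dots,e_N$ in order of decreasing $|\sigma_e|$. Put $w_h=|\sigma_{e_h}|$, $w_{N+1}=0$ and $E_h=\{e_1,\dots,e_h\}$, and define

$$C(\mathbf a)=\sum_{h=1}^N(w_h-w_{h+1})\big[D_{\mathbf a}(E_h)+D_{\bar{\mathbf a}}(E_h)\big].\tag{2}$$

**Theorem 1.** *Let $Y$ be binary and let $G$ be a forest with arbitrary real benefit vectors. Let $\mathbf u$ be a labeling in which the ends of $e$ differ exactly when $\sigma_e>0$. Let $\mathbf v$ be a labeling in which they differ exactly when $\sigma_e<0$. Then*

$$L_0+C(\mathbf v)\ \le\ f\ \le\ U_0-C(\mathbf u),\tag{3}$$

*and both bounds are tight. Moreover, if each component of $(V,F)$ is rooted arbitrarily, then*

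$$D_{\mathbf a}(F)=\sum_{i\in V}g_i^+,\qquad g_i=-r_i(a_i)+\sum_{k\text{ child of }i}\big[(g_k+\kappa_{ik}(\mathbf a))^+-g_k^+\big].\tag{4}$$

*Hence the bounds can be evaluated with $O(m^2)$ arithmetic operations and comparisons.*

The labelings $\mathbf u$ and $\mathbf v$ exist because $G$ has no cycle: label one vertex of each component and proceed along the edges.

For $m=2$, write $x_1=x$ and $x_2=x'$. The labelings $(y,y)$, $(y',y')$, $(y,y')$ and $(y',y)$ then add to the Fréchet bounds, respectively,

$$\begin{aligned}
\mathrm{PNS}&\ge P(y)-P(y_{x'}),\\
\mathrm{PNS}&\ge P(y_x)-P(y),\\
\mathrm{PNS}&\le P(y_x)-P(y_{x'})+P(x,y')+P(x',y),\\
\mathrm{PNS}&\le P(x,y)+P(x',y').
\end{aligned}$$

Thus (3) reduces to Theorem 1 of Li and Pearl [2019].

The formula also shows how far observational data can move a bound.

**Corollary 2.** *In the setting of Theorem 1, every labeling satisfies*

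$$C(\mathbf a)\le(1-1/m)\max_e|\sigma_e|.$$

*If $G$ is a spanning tree and all $|\sigma_e|$ are equal, then for each $\mathbf a$ some data give equality.*

### 4.2 Monotonicity

A comparison $(i,k)$ is *monotonic* if it has no defiers, that is, $P(y'_{x_i},y_{x_k})=0$. With many treatments, this may be credible for some comparisons and not for others. Let $\mathbf y$ and $\mathbf y'$ be the two constant labelings.

**Theorem 3.** *Let $Y$ be binary, let $G$ be a forest, and let $M\subseteq E$. Some compatible model is monotonic on every edge of $M$ if and only if*

$$P(y_{x_i})\ge P(y_{x_k})\ \text{ for all }(i,k)\in M,\qquad D_{\mathbf y}(M)=D_{\mathbf y'}(M)=0.\tag{5}$$

*When (5) holds, the tight bounds over these models are given by (3) with three changes:*

1. *For $e=(i,k)\in M$, both $L_e$ and $U_e$ become $W_e+\sigma_e[P(y_{x_i})-P(y_{x_k})]$.*
2. *Each of $\mathbf u$ and $\mathbf v$ gives equal labels to the ends of every edge in $M$.*
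3. *In (2), only the edges outside $M$ are listed, and $E_h$ becomes $M\cup E_h$.*

### 4.3 Nonbinary Outcomes

Theorem 1 rests on a structural result that holds for any finite outcome and for payoffs involving any number of treatments.

A *junction tree* is a tree whose nodes, called *bags*, carry subsets of $V$. For each $i\in V$, the bags containing $i$ must form a nonempty connected subtree. The *separator* of an edge is the intersection of its two bags, which may be empty. Assign each treatment to one *home* bag that contains it.

The *ports* of a bag are its incident edges and the treatments whose home it is. For a port $R$, let $Y_R$ be the outcomes in the separator if $R$ is an edge, and let $Y_R=Y_j$ if $R$ is treatment $j$.

A family of distributions $\pi_B$ of $Y_B=(Y_i)_{i\in B}$ is *consistent* if adjacent distributions agree on their separator and all single-variable margins match the experimental data. For such a family, let $\nu_R$ be the common separator margin if $R$ is an edge. If $R$ is treatment $j$, let $\nu_R(a)=P(x_j,a)$.

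**Theorem 4.** *Let $\mathcal Y$ be finite and let $(\pi_B)$ be a consistent family on a junction tree. The following statements are equivalent.*

*(a) Some compatible model has $Y_B\sim\pi_B$ for every bag $B$.*

*(b) For every choice of a set $A_R$ of values of $Y_R$ at each port $R$,*

$$\sum_R\nu_R(A_R)\le\sum_B\pi_B\big(Y_R\in A_R\text{ for some port }R\text{ of }B\big).\tag{6}$$

*(c) There are nonnegative arrays $\phi_{B,R}$ on $\mathcal Y^B$, one for each port $R$ of each bag $B$, such that*

$$\sum_{R\text{ port of }B}\phi_{B,R}=\pi_B,\qquad\sum_{B\text{ with port }R}\phi_{B,R}|_R=\nu_R,\tag{7}$$

*where $|_R$ denotes the margin on $Y_R$.*

Consequently, for any benefit function $\sum_B\mathbb E[f_B(Y_B)]$, the tight bounds are its extremes subject to consistency and (7). If there are $b$ bags of size at most $d$, this linear program needs at most $(m+2b-2)|\mathcal Y|^d$ variables.

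For a single bag, (6) is the inequality of Artstein [1983], which Beresteanu et al. [2012] applied to potential outcomes. Without observational data, consistency alone suffices [Vorob'ev, 1962]. Theorem 4 combines the two kinds of constraint while referring only to the distributions on the bags. For pairwise comparisons it takes a simple form.

**Corollary 5.** *Let $\mathcal Y$ be finite and let $G$ be a forest. Let $\pi_e$, $e\in E$, be pairwise distributions whose margins match the experimental data. They occur together in a compatible model if and only if, for all $A_1,\dots,A_m\subseteq\mathcal Y$,*

$$\sum_{(i,k)\in E}\pi_{ik}(A_i\times A_k)\le\sum_{i\in V}r_i(A_i).\tag{8}$$

The necessity of (8) is an instance of the tree bound of Hunter [1976] and Worsley [1982] on the probability of a union. The new assertion is sufficiency. Its proof uses the flow argument familiar from graph orientation [Hakimi, 1965].

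### 4.4 Comparison Graphs with Cycles

Acyclicity cannot simply be dropped. Part (b) below adapts a standard reduction from maximum cut; see Pitowsky [1991] and Altschuler and Boix-Adserà [2021] for related hardness results.

**Theorem 6.** *Let $Y$ be binary.*

*(a) For every graph with a cycle, there are data and pairwise distributions with the experimental margins that satisfy (8) on every subforest but occur together in no model.*

*(b) Fix a rational benefit vector with $\sigma\ne0$ and place it on every edge of an input graph. Computing the tight upper bound is NP-hard if $\sigma>0$. Computing the tight lower bound is NP-hard if $\sigma<0$.*

## 5 Examples

Consider a hypothetical retailer with three options: no offer ($x_1$), a coupon ($x_2$), and free shipping ($x_3$). Let $y$ denote a purchase. Table 1 gives the data for one group of customers.

| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
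| $P(y_{x_i})$ | 0.35 | 0.40 | 0.40 |
| $P(x_i,y)$ | 0.05 | 0.35 | 0.35 |
| $P(x_i,y')$ | 0.15 | 0.05 | 0.05 |
| $r_i(y)$ | 0.30 | 0.05 | 0.05 |
| $r_i(y')$ | 0.50 | 0.55 | 0.55 |

Table 1: Experimental data, observational data, and residuals.

A campaign sends each selected customer one of the two offers with equal probability. Relative to no offer, the payoffs are $(50,-10,0,-20)$. So the edges $(2,1)$ and $(3,1)$ each carry the vector $(25,-5,0,-10)$, with $\sigma_e=20$ and $W_e=-1.5$.

The experimental data give $-1\le f\le13$. On either edge alone, $D_{\mathbf a}$ is zero for every labeling. Adding the tight bounds for the two comparisons therefore gives the same interval, even with the observational data. The retailer cannot tell whether the campaign pays.

Now apply Theorem 1 with $\mathbf v=(y,y,y)$ and $\mathbf u=(y',y,y)$. We find

$$D_{\mathbf v}(E)=0.70-0.40=0.30,\qquad D_{\mathbf u}(E)=0.80-0.60=0.20,$$

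and both reversed labelings give zero. Hence

$$5\le f\le9.$$

The campaign is profitable in every compatible model.

The interval can also collapse. On the same graph, take $P(y_{x_i})=1/2$ for all $i$, and $P(x_2,y)=P(x_3,y)=1/2$. These data force $Y_i=y$ exactly when $X=x_i$, for $i=2,3$. Each of $\mathrm{PNS}_{21}$ and $\mathrm{PNS}_{31}$ ranges over $[0,1/2]$, as the choices $Y_1=Y_2$ and $Y_1=Y_3$ show. Their sum always equals $P(y'_{x_1})=1/2$. This benefit function is identified with neither monotonicity nor gain equality.

## 6 Conclusion

For a binary outcome and acyclic comparisons, the tight bounds on the benefit function are the experimental bounds plus an explicit correction from the observational data. For any finite outcome and any forest, the inequalities (8) express everything that these data add about the compared pairs.

For nonbinary outcomes, or graphs with cycles, our exact results give inequalities and a linear program rather than a closed form. With a binary outcome, one can still partition any graph into forests and add the bounds of Theorem 1. The result is valid and never wider than the sum of the pairwise bounds. Accounting for sampling error remains to be studied.

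## References

[Altschuler and Boix-Adserà, 2021] J. Altschuler and E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. *Discrete Optimization*, 42.

[Altschuler and Boix-Adserà, 2023] J. Altschuler and E. Boix-Adserà. Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*, 199.

[Artstein, 1983] Z. Artstein. Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46.

[Balke and Pearl, 1994] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *Proceedings of UAI*.

[Beresteanu et al., 2012] A. Beresteanu, I. Molchanov, and F. Molinari. Partial identification using random set theory. *Journal of Econometrics*, 166.

[Edmonds, 1970] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.

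[Gale, 1957] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7.

[Gao et al., 2024] Z. Gao, S. Ge, and J. Qian. Bridging multiple worlds: Multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

[Garey et al., 1976] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

[Hakimi, 1965] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279.

[Hashimoto et al., 2026] N. Hashimoto, Y. Kawakami, and J. Tian. Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. arXiv:2602.18762.

[Hunter, 1976] D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability*, 13.

[Kawakami and Tian, 2026] Y. Kawakami and J. Tian. Identification and bounding of joint expectation over potential outcomes. arXiv:2611.07536.

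[Li and Pearl, 2019] A. Li and J. Pearl. Unit selection based on counterfactual logic. In *Proceedings of IJCAI*, 1793–1799.

[Li and Pearl, 2022] A. Li and J. Pearl. Unit selection with causal diagram. In *Proceedings of AAAI*.

[Li and Pearl, 2024] A. Li and J. Pearl. Unit selection with nonbinary treatment and effect. In *Proceedings of AAAI*. arXiv:2208.09569.

[Pitowsky, 1991] I. Pitowsky. Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50.

[Sakaguchi, 2025] S. Sakaguchi. The identification power of combining experimental and observational data for distributional treatment effect parameters. arXiv:2508.12206.

[Shu and Li, 2026] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398.

[Shu et al., 2025] X. Shu, S. Wang, and A. Li. Identification of probabilities of causation: From recursive to closed-form bounds. arXiv:2505.15274.

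[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8.

[Tian and Pearl, 2000] J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28.

[Vorob'ev, 1962] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7.

[Worsley, 1982] K. J. Worsley. An improved Bonferroni inequality and applications. *Biometrika*, 69.

## 7 Appendix

### 7.1 Proof of Theorem 1

The argument uses three lemmas. It also uses Corollary 5, whose proof in Sections 7.4 and 7.5 does not depend on Theorem 1.

Extend $G$ to a spanning tree by adding edges with zero benefit vectors. This changes none of $f$, $U_0$ and $C(\mathbf u)$. Let $Z_i$ be the indicator of $Y_i=u_i$, and abbreviate

$$p_i=P(x_i),\quad q_i=P(Z_i=1),\quad r_i=r_i(u_i),\quad\bar r_i=r_i(\bar u_i).$$

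Then $r_i+\bar r_i=1-p_i$ and $0\le q_i-r_i\le p_i$. For an edge $e$ with ends $i$ and $k$, write

$$\kappa_e=\kappa_e(\mathbf u)=\min\{q_i,q_k\},\qquad\bar\kappa_e=\kappa_e(\bar{\mathbf u})=1-\max\{q_i,q_k\}.$$

For adjacent vertices $i\sim k$, let $V_{ik}$ be the component containing $k$ after the edge between them is deleted. Let $p_{ik}=\sum_{j\in V_{ik}}p_j$. Then

$$p_{ik}+p_{ki}=1,\qquad\sum_{k\sim i}p_{ik}=1-p_i,\qquad p_{ik}=p_k+\sum_{j\sim k,\ j\ne i}p_{kj}.\tag{9}$$

We write $X\in V_{ik}$ for the event that $X=x_j$ for some $j\in V_{ik}$.

An *allocation* is an array $t$, indexed by ordered adjacent pairs, such that

$$0\le t_{ik}\le p_{ik},\qquad\sum_{k\sim i}t_{ik}=r_i.$$

By (9), allocations form a nonempty polytope. Put $\bar t_{ik}=p_{ik}-t_{ik}$. The array $\bar t$ satisfies the same conditions with $\bar r_i$ in place of $r_i$. Define

$$s_e=t_{ik}+t_{ki},\qquad\bar s_e=\bar t_{ik}+\bar t_{ki}=1-s_e,$$

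$$d_e(t)=(\kappa_e-s_e)^++(\bar\kappa_e-\bar s_e)^+.$$

Thus $d_e(t)$ is the distance from $s_e$ to the interval with endpoints $q_i$ and $q_k$. At most one of its two terms is positive.

**Lemma 7.** *In every compatible model,*

$$f_e=U_e-|\sigma_e|\big[\kappa_e-P(Z_i=Z_k=1)\big].$$

*Proof.* The claim is immediate if $\sigma_e=0$. Otherwise, consider the $2\times2$ tables for $(Y_i,Y_k)$ with the experimental margins. Raising $\mathrm{PNS}_e$ by $\eta$ raises both cells with unequal outcomes by $\eta$ and lowers both cells with equal outcomes by $\eta$. By the choice of $\mathbf u$, it follows that $f_e$ equals a constant plus $|\sigma_e|P(Z_i=Z_k=1)$. The largest value of this probability over the tables is $\kappa_e$, and at that value $f_e=U_e$. □

**Lemma 8.** *The maximum of $f$ over compatible models is*

$$U_0-\min_t\sum_e|\sigma_e|\,d_e(t),$$

*where $t$ ranges over allocations.*

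*Proof.* Given a compatible model, set $t_{ik}=P(Z_i=1,\ X\in V_{ik})$. This is an allocation, because the sets $V_{ik}$ with $k\sim i$ partition $V\setminus\{i\}$. Also,

$$P(Z_k=1,\ X\in V_{ik})=q_k-t_{ki}.$$

Apply the Fréchet upper bound within each of the events $X\in V_{ik}$ and $X\in V_{ki}$:

$$\begin{aligned}
P(Z_i=Z_k=1)&\le\min\{t_{ik},\ q_k-t_{ki}\}+\min\{t_{ki},\ q_i-t_{ik}\}\\
&=\min\{s_e,\ q_i,\ q_k,\ q_i+q_k-s_e\}\\
&=\kappa_e-d_e(t).
\end{aligned}\tag{10}$$

By Lemma 7, $f\le U_0-\sum_e|\sigma_e|d_e(t)$.

Conversely, take any allocation $t$. By (9),

$$q_k-t_{ki}=(q_k-r_k)+\sum_{j\sim k,\ j\ne i}t_{kj}\ \in\ [0,p_{ik}].$$

So there is a nonnegative $2\times2$ table $\tau_{ik}$ of total mass $p_{ik}$ that puts mass $t_{ik}$ on $Z_i=1$, mass $q_k-t_{ki}$ on $Z_k=1$, and the smaller of these two masses on $Z_i=Z_k=1$.

Let $\pi_e=\tau_{ik}+\tau_{ki}$, with both tables read as measures on $(Y_i,Y_k)$. Then $\pi_e$ is a probability distribution with the experimental margins, and it gives equality in (10).

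For fixed $i$, the $Z_i$-margins of the tables $\tau_{ik}$, $k\sim i$, sum to $r_i$ at $Z_i=1$ and to $1-p_i-r_i=\bar r_i$ at $Z_i=0$. Therefore, for any sets $A_i$,

$$\sum_e\pi_e(A_i\times A_k)\le\sum_i\sum_{k\sim i}\tau_{ik}(Y_i\in A_i)=\sum_ir_i(A_i).$$

By Corollary 5, one compatible model has all the distributions $\pi_e$. In that model $f=U_0-\sum_e|\sigma_e|d_e(t)$. □

The next lemma explains why the capacities $p_{ik}$ do not appear in the final formula.

**Lemma 9.** *For a set $F$ of tree edges, let $c_i(F)=\sum_{k:\,ik\in F}p_{ik}$. Then*

$$\sum_{e\in F}\kappa_e-\sum_i\min\{r_i,c_i(F)\}\le D_{\mathbf u}(F).\tag{11}$$

*The same holds with $\bar\kappa_e,\bar r_i,\bar{\mathbf u}$ in place of $\kappa_e,r_i,\mathbf u$.*

*Proof.* Let $S=\{i:r_i\le c_i(F)\}$. The left side of (11) equals

$$\sum_{e\in F}\kappa_e-\sum_{i\in S}r_i-\sum_{i\notin S}\ \sum_{k:\,ik\in F}p_{ik}.$$

An edge of $F$ with neither end in $S$ contributes $\kappa_e-p_{ik}-p_{ki}=\kappa_e-1\le0$.

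Group the remaining terms by the components $K$ of the graph $(S,F[S])$. Let $k_1i_1,\dots,k_hi_h$ be the edges of $F$ leaving $K$, with $k_b\in K$ and $i_b\notin S$. The contribution of $K$ is

$$\sum_{e\in F[K]}\kappa_e+\sum_{b=1}^h\kappa_{k_bi_b}-\sum_{i\in K}r_i-\sum_{b=1}^hp_{i_bk_b}.\tag{12}$$

Suppose $h\ge1$, and root $K$ at $k_1$. Bound $\kappa_e$ for each inner edge by the value of $q$ at its child end. Bound $\kappa_{k_1i_1}$ by $q_{k_1}$, and bound the other leaving edges by $1$. The first two sums in (12) then total at most $\sum_{i\in K}q_i+h-1$.

Since $K$ is connected in a tree, the sets $V_{k_bi_b}$ are disjoint from each other and from $K$. Hence

$$\sum_bp_{i_bk_b}=h-\sum_bp_{k_bi_b}\ge h-1+\sum_{i\in K}p_i.$$

So (12) is at most $\sum_{i\in K}(q_i-r_i-p_i)\le0$.

Let $S_0$ be the union of the components with $h=0$. Together they contribute $\sum_{e\in F[S_0]}\kappa_e-\sum_{i\in S_0}r_i$, which is at most $D_{\mathbf u}(F)$. This proves (11). No property of the labeling was used, so the argument also applies to $\bar{\mathbf u}$. □

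We can now evaluate the minimum in Lemma 8.

*Proof of Theorem 1.* For $\xi\ge0$, let $F_\xi=\{e:|\sigma_e|>\xi\}$. Then (2) can be written as

$$C(\mathbf u)=\int_0^\infty\big[D_{\mathbf u}(F_\xi)+D_{\bar{\mathbf u}}(F_\xi)\big]\,d\xi.\tag{13}$$

First we show that the minimum is at least $C(\mathbf u)$. For every allocation $t$, edge set $F$ and vertex set $S$, we have $\sum_{e\in F[S]}s_e\le\sum_{i\in S}r_i$. Therefore

$$\sum_{e\in F}(\kappa_e-s_e)^+\ge\sum_{e\in F[S]}(\kappa_e-s_e)\ge\sum_{e\in F[S]}\kappa_e-\sum_{i\in S}r_i.$$

Maximize over $S$, and add the corresponding inequality for $\bar t$. This gives

$$\sum_{e\in F}d_e(t)\ge D_{\mathbf u}(F)+D_{\bar{\mathbf u}}(F).$$

Taking $F=F_\xi$ and integrating yields $\sum_e|\sigma_e|d_e(t)\ge C(\mathbf u)$.

Next we show that the minimum is at most $C(\mathbf u)$. For $\lambda$ in the box $|\lambda_e|\le|\sigma_e|$, define

$$\Phi(t,\lambda)=\sum_e\big[\lambda_e^+(\kappa_e-s_e)+\lambda_e^-(\bar\kappa_e-\bar s_e)\big].$$

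At most one of the two differences is positive on each edge, so $\max_\lambda\Phi(t,\lambda)=\sum_e|\sigma_e|d_e(t)$.

The function $\Phi$ is affine in $t$. It is concave in $\lambda$, because its slope in $\lambda_e$ falls from $\max\{q_i,q_k\}-s_e$ to $\min\{q_i,q_k\}-s_e$ at zero. For a continuous convex–concave function on a product of compact convex sets, minimum and maximum can be exchanged [Sion, 1958]. So there is a $\lambda$ in the box such that

$$\min_t\sum_e|\sigma_e|d_e(t)=\min_t\Phi(t,\lambda).\tag{14}$$

Choose $t$ by the greedy rule of Edmonds [1970]. At each vertex $i$, order the incident edges by decreasing $\lambda_e$, and fill the entries $t_{ik}$ to capacity in that order until $r_i$ is used up. The entries $\bar t_{ik}$ are then filled to capacity in the reverse order.

For $\xi\ge0$, let $H_\xi=\{e:\lambda_e>\xi\}$ and $\bar H_\xi=\{e:\lambda_e<-\xi\}$. At every vertex, the incident edges of $H_\xi$ come first in the order and those of $\bar H_\xi$ come last. Thus

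$$\sum_{e\in H_\xi}s_e=\sum_i\min\{r_i,c_i(H_\xi)\},\qquad\sum_{e\in\bar H_\xi}\bar s_e=\sum_i\min\{\bar r_i,c_i(\bar H_\xi)\}.$$

Both edge sets are contained in $F_\xi$. By Lemma 9 and (13),

$$\begin{aligned}
\Phi(t,\lambda)&=\int_0^\infty\Big[\sum_{e\in H_\xi}(\kappa_e-s_e)+\sum_{e\in\bar H_\xi}(\bar\kappa_e-\bar s_e)\Big]d\xi\\
&\le\int_0^\infty\big[D_{\mathbf u}(H_\xi)+D_{\bar{\mathbf u}}(\bar H_\xi)\big]d\xi\\
&\le C(\mathbf u).
\end{aligned}$$

With (14), this shows that the minimum in Lemma 8 equals $C(\mathbf u)$. So $U_0-C(\mathbf u)$ is the tight upper bound.

Negating all benefit vectors replaces $U_0$ by $-L_0$ and $\mathbf u$ by $\mathbf v$. This gives the tight lower bound.

It remains to prove (4). Let $M_i^1$ and $M_i^0$ be the maxima in (1) over subsets of the subtree rooted at $i$, with $i\in S$ and $i\notin S$, respectively. Put $g_i=M_i^1-M_i^0$. Summing over the children $k$ of $i$,

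$$M_i^0=\sum_k(M_k^0+g_k^+),\qquad M_i^1=-r_i(a_i)+\sum_k\big[M_k^0+(g_k+\kappa_{ik}(\mathbf a))^+\big].$$

Subtraction gives the recursion in (4). By induction, the unrestricted maximum $M_i^0+g_i^+$ is the sum of $g_j^+$ over the subtree. Adding over the roots gives $D_{\mathbf a}(F)$. Each evaluation takes $O(m)$ operations, and (3) needs at most $4(m-1)$ evaluations. □

### 7.2 Proof of Corollary 2

*Proof.* Put $o_i=P(x_i,a_i)$. Fix $F$ and $S$ in (1), and let $K$ be a component of $(S,F[S])$. Root $K$ at a vertex $j$ with the largest $o_j$, and bound each $\kappa_e(\mathbf a)$ by the margin at the child end of $e$. The contribution of $K$ is at most

$$\sum_{i\in K}o_i-P(Y_j=a_j)\le\sum_{i\in K}o_i-o_j\le\Big(1-\frac1m\Big)\sum_{i\in K}o_i.$$

Hence $D_{\mathbf a}(F)\le(1-1/m)\sum_iP(x_i,a_i)$. Adding the same bound for $\bar{\mathbf a}$ gives $D_{\mathbf a}(F)+D_{\bar{\mathbf a}}(F)\le1-1/m$. The inequality now follows from (2).

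For equality, let $X$ be uniform and let $Y_i=a_i$ exactly when $X=x_i$. Then $r_i(a_i)=0$ and $\kappa_e(\mathbf a)=1/m$, so $D_{\mathbf a}(E)=(m-1)/m$. □

### 7.3 Proof of Theorem 3

*Proof.* Let $J=\sum_{(i,k)\in M}P(y'_{x_i},y_{x_k})$. Apply Theorem 1 to $-J$, with $\mathbf u=\mathbf y$. The minimum of $J$ over compatible models is

$$\sum_{(i,k)\in M}\big[P(y_{x_k})-P(y_{x_i})\big]^++D_{\mathbf y}(M)+D_{\mathbf y'}(M).$$

It vanishes exactly when (5) holds.

Assume (5). The polytope of compatible models has finitely many vertices, and $J\ge0$ vanishes at one of them. So for all large $\Lambda$, the maximum of $f-\Lambda J$ equals the maximum of $f$ subject to $J=0$.

Apply Theorem 1 to $f-\Lambda J$. On $M$, the coefficient $\sigma_e$ becomes $\sigma_e-\Lambda$. For large $\Lambda$ this is negative, and larger in absolute value than every coefficient outside $M$. Hence the edges of $M$ receive equal labels and come first in the list. Their values $U_e$ are attained at $\mathrm{PNS}_e=P(y_{x_i})-P(y_{x_k})$, where the penalty is zero.

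The quantity $D_{\mathbf a}(M)$ is a sum of nonnegative terms, one for each component of $(V,M)$. Each term depends only on the labels in its component. Since $\mathbf u$ is constant on each component, (5) implies $D_{\mathbf u}(M)=D_{\bar{\mathbf u}}(M)=0$. So the terms of (2) with $E_h\subseteq M$ vanish, and the remaining terms are those stated in the theorem.

The lower bound follows by applying the same argument to $-f$. □

### 7.4 Proof of Theorem 4

For an individual with $X=x_j$, define the *entry port* of each bag as follows. The home of $j$ is entered through $j$. Every other bag is entered through the first edge on its path to that home. Each edge is then the entry port of exactly one of its two bags.

The main step is the following construction.

**Lemma 10.** *If $(\pi_B)$ is consistent and the nonnegative arrays $\phi_{B,R}$ satisfy (7), then some model satisfies*

$$P(Y_B=\cdot\,,\ B\text{ is entered through }R)=\phi_{B,R}(\cdot)\tag{15}$$

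*for every bag $B$ and every port $R$ of $B$.*

*Proof.* First draw $X=x_j$ together with $Y_B$, where $B$ is the home of $j$, with joint probabilities $\phi_{B,j}(\cdot)$. By (7), these sum to $\sum_jP(x_j)=1$.

Visit the other bags in order of distance from this home. On entering a bag $B'$ through an edge $R$, the coordinates of $B'$ already drawn are exactly those in the separator, by the junction tree property. Draw its remaining coordinates from $\phi_{B',R}$ conditioned on $Y_R$. If the conditioning value has zero mass under $\phi_{B',R}$, draw them arbitrarily.

Equation (15) holds for treatment ports by construction. Now let $R$ be an edge between $B$ and $B'$. We prove (15) for $(B',R)$ by induction on the number of bags on the $B$ side of $R$.

The bag $B'$ is entered through $R$ exactly when $B$ is entered through some port $Q\ne R$. Each such $Q$ is either a treatment or an edge with fewer bags beyond it, so (15) holds for $(B,Q)$. Using consistency and both equations in (7),

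$$P(Y_R=\cdot\,,\ B'\text{ is entered through }R)=\sum_{Q\ne R}\phi_{B,Q}|_R=\nu_R-\phi_{B,R}|_R=\phi_{B',R}|_R.$$

Multiplying by the conditional distribution used for the remaining coordinates gives (15) for $(B',R)$. □

*Proof of Theorem 4.* Suppose (a) holds, and define $\phi_{B,R}$ by (15). Every bag has exactly one entry port, which gives the first equation in (7). Every edge is the entry port of exactly one of its bags, and treatment $j$ is an entry port exactly when $X=x_j$. This gives the second equation, so (c) holds.

Suppose (c) holds, and take the model of Lemma 10. Summing (15) over ports gives $Y_B\sim\pi_B$, so the model reproduces the experimental data. Taking $R$ to be treatment $j$ gives $P(X=x_j,Y_j=a)=P(x_j,a)$, so it also reproduces the observational data. Thus (a) holds.

For the equivalence of (b) and (c), we use the supply–demand theorem [Gale, 1957]. It concerns a finite bipartite graph with nonnegative supplies and demands of equal total. A nonnegative flow along the edges meets all supplies and demands if and only if no set of demand nodes demands more than its neighbors supply.

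Create a supply node for each bag $B$ and value $\omega$ of $Y_B$, with supply $\pi_B(\omega)$. Create a demand node for each port $R$ and value $\omega'$ of $Y_R$, with demand $\nu_R(\omega')$. Join the two nodes when $R$ is a port of $B$ and $\omega$ restricts to $\omega'$.

With $b$ bags, the total supply is $b$ and the total demand is $(b-1)+\sum_jP(x_j)=b$. The flows are exactly the arrays in (c), and the conditions on sets of demand nodes are exactly (6). □

### 7.5 Proof of Corollary 5

*Proof.* For necessity, consider an individual with $X=x_j$, and let $S=\{i:Y_i\in A_i\}$. The forest induced on $S$ has at most $(|S|-1)^+\le|S\setminus\{j\}|$ edges. Taking expectations gives (8).

For sufficiency, build a junction tree as follows. Take a bag $\{i\}$ as the home of each treatment $i$. For each $e=(i,k)$, take a bag $\{i,k\}$ adjacent to $\{i\}$ and $\{k\}$. Choose a root in each component of $G$, and join the bags of the roots to one empty bag. The distributions $\pi_e$ and the experimental margins form a consistent family on this tree. We verify (6).

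Fix the sets $A_R$. A port of the empty bag has only one possible value. Call it *active* if its set is nonempty, and let $h$ be the number of active ports.

Let $A_i\subseteq\mathcal Y$ be the event counted for the bag $\{i\}$ on the right of (6). It contains the set chosen for treatment $i$. It also contains the set $A_{e,i}$ chosen for the port between $\{i\}$ and the bag of each incident edge $e$. If $i$ is a root with an active port, then $A_i=\mathcal Y$.

By inclusion–exclusion, the term of the bag of $e$, minus the terms of its two ports, equals

$$-\pi_e(A_{e,i}\times A_{e,k})\ge-\pi_e(A_i\times A_k).$$

So the right side of (6) minus its left side is at least

$$\sum_iP(Y_i\in A_i)-\sum_e\pi_e(A_i\times A_k)-\sum_iP(x_i,Y\in A_i)+\min\{h,1\}-h.\tag{16}$$

If $h=0$, then (16) is nonnegative by (8).

If $h\ge1$, bound each $\pi_e(A_i\times A_k)$ by the margin at the child end of $e$. The first sum in (16) minus the second is then at least the sum of $P(Y_i\in A_i)$ over the roots, which is at least $h$. The third sum is at most $1$. So (16) is at least $h-1+1-h=0$.

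Hence (6) holds, and Theorem 4 supplies the model. □

### 7.6 Proof of Theorem 6

*Proof.* Use the data $P(y_{x_i})=1/2$ and $P(x_i,y)=P(x_i,y')=1/(2m)$. For any labeling $\mathbf a$, let $(Y_1,\dots,Y_m)$ equal $\mathbf a$ or $\bar{\mathbf a}$ with equal probability, and let $X$ be independent and uniform. This model is compatible with the data.

(a) Choose an edge on a cycle. Give it the distribution with uniform margins under which its two outcomes always differ. Give every other edge the distribution with uniform margins under which they always agree. On any subforest, some labeling meets these requirements. The model above then realizes the distributions on that subforest, so (8) holds there. No labeling meets the requirements around the cycle, so no model realizes them all.

(b) Since all margins equal $1/2$, we have $\mathrm{PNS}_{ik}=\frac12P(Y_i\ne Y_k)$. Thus

$$f=\sum_eW_e+\frac\sigma2\,\mathbb E\big[\#\{(i,k)\in E:Y_i\ne Y_k\}\big].$$

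The expectation is at most the size of a maximum cut of $G$. The model above attains this size when $\mathbf a$ describes a maximum cut. So the tight upper bound if $\sigma>0$, or the tight lower bound if $\sigma<0$, equals

$$\sum_eW_e+\frac\sigma2\operatorname{maxcut}(G).$$

Computing the maximum cut of an unweighted graph is NP-hard [Garey et al., 1976]. □
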